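\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Tight Approximation Thresholds for Relative Regret on Unrelated
Parallel Machines with Setup Times, Given an Exact Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Wang and Shi studied min-max regret makespan scheduling on unrelated parallel
machines with sequence-dependent setup times and interval processing times, and
suggested relative regret as a next step. This paper determines how well the min-max
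relative regret can be approximated in polynomial time with an exact solver, that is,
an NP oracle. Suppose that each upper bound is at most $1+\alpha$ times its lower
bound, for a fixed rational $\alpha>0$, and let $\gamma$ be the real root of
$(\gamma-1)(\gamma^2+1)=\alpha$. We prove that no constant factor below $1+\gamma$ is
possible, even on two machines, unless the polynomial hierarchy collapses. We also
attain $1+\gamma+\eps$ on any number of machines. The threshold is $2.353\ldots$ for
$\alpha=1$ and grows as $\alpha^{1/3}$. For $n$ jobs and arbitrary intervals, we attain
$\sqrt n+4$ and exclude $n^{1/2-\eps}$ under the same assumption. The hard instances
use setup times that violate the triangle inequality. Without setup times, the best
worst-case makespan ratio (one plus the relative regret) can be approximated within a
factor of $13$ in polynomial time with no solver.
\end{abstract}

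\section{INTRODUCTION}\label{sec:intro}

A plant that builds customized products must often fix its schedule before it knows
how long the work will take. Gao, Wang and Shi \cite{GWS} model one such plant by $n$
jobs and $m$ unrelated parallel machines with sequence-dependent setup times. Each
processing time is only known to lie in an interval, and a choice of all these times
is a scenario. They minimize the maximum absolute regret, which is the largest
difference between the makespan of the schedule and the best makespan in hindsight.

Their analysis reduces the evaluation of a schedule to $m$ extreme scenarios. It also
bounds the regret of a mid-scenario optimum in terms of $\alpha$, the largest relative
width of an interval. Their algorithms repeatedly solve deterministic subproblems.
In their conclusion they propose to study the \emph{relative} regret, in which the
difference is divided by the best makespan in hindsight. We ask how far an approach
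based on deterministic solvers can be taken for this criterion.

Without a solver the question has a trivial answer. If every interval is a point, any
finite approximation factor for the regret requires an optimal schedule, which is
NP-hard to find. We therefore allow \emph{solver-aided} algorithms: polynomial-time
algorithms with an NP oracle. Equivalently, they may call an exact solver for
mixed-integer linear programs, or for the deterministic scheduling problem, on
polynomially many inputs of their choice. Our lower bounds assume
$\mathrm{P}^{\mathrm{NP}}\ne\Sigma_2^p$, which holds unless the polynomial hierarchy
collapses.

Our contributions are the following.
\begin{enumerate}
\item The extreme scenarios of \cite{GWS} can underestimate the relative regret by an
unbounded factor. We replace them by an exact formula.
\item For every fixed rational $\alpha>0$, the threshold for solver-aided
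approximation of the relative regret is $1+\gamma$, where
\begin{equation}\label{eq:gamma}
(\gamma-1)(\gamma^2+1)=\alpha .
\end{equation}
Every larger constant is attainable. Under the above assumption, no smaller constant
is attainable even on two machines. The experiments of \cite{GWS} have $\alpha\le1$,
and at $\alpha=1$ the threshold is $2.353\ldots$. At $\alpha=5$ it is $3$.
\item With no bound on $\alpha$, a solver-aided algorithm attains $\sqrt n+4$. Under
the same assumption, none attains $n^{1/2-\eps}$, again on two machines.
\item The growth of these thresholds is caused by the setup times. Without them, one
plus the relative regret has a polynomial-time $13$-approximation, and the relative
regret itself has a solver-aided $14$-approximation.
\end{enumerate}

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:form} states the
model. Worst-case scenarios are described in Section \ref{sec:worst}. Section
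\ref{sec:lower} proves the lower bounds, and Section \ref{sec:alg} gives the matching
algorithms. Section \ref{sec:nosetup} treats instances without setup times, and
Section \ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

Absolute and relative regret are both treated in the book of Kouvelis and Yu
\cite{KY}. Averbakh \cite{Av} gives structural, algorithmic and complexity results on
interval relative regret for linear objectives and for total completion time on one
machine. For absolute regret with a linear objective, Kasperski and Zieli\'nski
\cite{KZ06} show that one exact solve at the mid-scenario gives a $2$-approximation,
however wide the intervals are. They recently proved constant lower bounds for
polynomial-time algorithms, including $4/3$ for the assignment problem under the
Unique Games Conjecture \cite{KZ26}.

As for the second level of the polynomial hierarchy, Deineko and Woeginger \cite{DW}
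prove that interval min-max regret knapsack is $\Sigma_2^p$-complete. Gr\"une and Wulf
\cite{GW} and Gr\"une, Orlin and Wulf \cite{GOW} give general frameworks for such
results. These theorems concern the exact minimization of absolute regret. Umans
\cite{Um} shows, for other problems, that explicit combinatorial objects can create
approximation gaps at this level without probabilistically checkable proofs. Our
reduction follows that general idea.

As for parallel machines, Xu et al.\ \cite{Xu} study absolute makespan regret on
identical machines, and \cite{GWS} carries their approach over to unrelated machines
with setup times. {\L}awrynowicz and J\'ozefczyk \cite{LJ} consider interval release
dates and note the trivial obstacle to polynomial-time approximation mentioned above.
For the deterministic problem without setup times, Lenstra, Shmoys and Tardos
\cite{LST} give a $2$-approximation, which Shmoys and Tardos \cite{ST} extend to
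assignment costs. Section \ref{sec:nosetup} applies their rounding to a linear program
with exponentially many regret constraints, a device used by Ganesh, Maggs and
Panigrahi \cite{GMP} for network design.

We know of no earlier approximation threshold for the relative regret of the makespan
in the presence of an exact solver.

\section{Problem Formulation}\label{sec:form}

A schedule assigns each job to a machine and orders the jobs on every machine. A
scenario $s$ chooses each processing time $p^s_{ij}\in[\lp_{ij},\up_{ij}]$
independently of the others. If job $k$ directly follows job $j$ on machine $i$, a
known setup time $s_{ijk}$ is incurred, and $s_{i0k}$ is incurred if $k$ comes first.
All data are nonnegative rationals.

\medskip\noindent{\bf Notations}
\begin{description}
\item[$J_i^\pi$] the set of jobs on machine $i$ in schedule $\pi$;
\item[$F_i(\pi,s)$] the total processing and setup time of machine $i$ under $s$;
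\item[$F(\pi,s),\ F_*^s$] the makespan $\max_iF_i(\pi,s)$ and its minimum over $\pi$;
\item[$\lF_i(\pi),\ \uF_i(\pi)$] the values of $F_i(\pi,s)$ at the lower and at the
upper bounds;
\item[$\ell(\pi),\ L$] the lowest makespan $\ell(\pi)=\max_i\lF_i(\pi)$ of $\pi$, and
$L=\min_\pi\ell(\pi)$;
\item[$d_{ij},\ d_i(A)$] the width $\up_{ij}-\lp_{ij}$, and its sum over $j\in A$.
\end{description}

We assume $L>0$. The \emph{worst-case ratio} and the \emph{maximum relative regret} of
$\pi$ are
\[
\rho(\pi)=\max_s\frac{F(\pi,s)}{F_*^s},\qquad r(\pi)=\rho(\pi)-1 .
\]
Their minima $\rho^*$ and $r^*$ are attained by the same schedule $\pi^*$. We give
approximation factors for both objectives.

An instance has \emph{deviation at most $\alpha$} if $d_{ij}\le\alpha\lp_{ij}$ for all
$i,j$. We always write $\beta=1+\alpha$. A schedule that is optimal at the lower bounds
then has makespan at most $\beta L$ in every scenario, so $\rho^*\le\beta$.

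Our bounds are governed by two increasing functions of $G\ge1$:
\begin{equation}\label{eq:phi}
\varphi(G)=\frac{G(G+1)}{G+\beta}=\frac{G}{1+\alpha/(G+1)},\qquad
\lambda(G)=\max\{\sqrt G,\varphi(G)\}.
\end{equation}
The left side of \eqref{eq:gamma} is strictly increasing, so for $\alpha>0$ there is a
unique real root $\gamma$, and $\gamma>1$. From $\beta=\gamma^3-\gamma^2+\gamma$ we get
\begin{equation}\label{eq:cross}
\lambda(\gamma^2)=\varphi(\gamma^2)=\gamma,\qquad
\beta-\gamma^2=\gamma(\gamma-1)^2>0 .
\end{equation}

A solver-aided algorithm can optimize any polynomial-time computable rational-valued
objective over schedules, or pairs of schedules, under polynomial-time checkable
constraints. It finds the value by binary search and then an optimizer bit by bit. We
use this standard fact without further comment.

\section{Worst-case Scenarios for the Relative Regret}\label{sec:worst}

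The extreme scenario $s^i$ of a schedule raises the jobs of machine $i$ to their upper
bounds and leaves all other times at their lower bounds. One of $s^1,\dots,s^m$
maximizes the absolute regret \cite[Theorem 1]{GWS}.

This fails for relative regret. Take two machines, no setup times and $K>1$. Two jobs
have intervals $[1,K^2]$ and $[1,K]$ on machine 1, and fixed times $2K^2$ and $1$ on
machine 2. Put both on machine 1. The relative regret is $1/K$ under $s^1$ and $1$
under $s^2$. It is $K$ when only the second job is raised.

The bound on the mid-scenario optimum \cite[Theorem 5]{GWS} yields $r(\pi)\le\alpha$,
but its approximation factor grows at least linearly in $\alpha$. Let a single job
have interval $[1,\beta]$ on one machine and fixed time $1+\alpha/2$ on another. Both
schedules are mid-scenario optima. Their relative regrets are $\alpha/(2+\alpha)$ and
$\alpha/2$, which differ by the factor $1+\alpha/2$.

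To find the worst case, we compare $\pi$ with one \emph{rival} schedule at a time.

\begin{definition}
For schedules $\pi,\sigma$ and a machine $i$, let
\begin{align}
\Delta_i(\pi,\sigma)&=\max_s\{F_i(\pi,s)-F_i(\sigma,s)\}
 =\lF_i(\pi)+d_i(J_i^\pi\setminus J_i^\sigma)-\lF_i(\sigma),\label{eq:Delta}\\
g_i(\pi,\sigma)&=\min\{\uF_i(\pi),\ \ell(\sigma)+\Delta_i(\pi,\sigma)\}.\label{eq:g}
\end{align}
\end{definition}

An equivalent form is
\begin{equation}\label{eq:g2}
g_i(\pi,\sigma)=\lF_i(\pi)+d_i(J_i^\pi\setminus J_i^\sigma)
+\min\{d_i(J_i^\pi\cap J_i^\sigma),\ \ell(\sigma)-\lF_i(\sigma)\},
\end{equation}
whose last term lies between $0$ and $\ell(\sigma)$.

\begin{theorem}\label{thm:worst}
(a) For all $\pi,\sigma,i$, some scenario $s$ has $F_i(\pi,s)=g_i(\pi,\sigma)$ and
$F(\sigma,s)=\ell(\sigma)$.

(b) For every schedule $\pi$, we have
$\rho(\pi)=\max_{i,\sigma}g_i(\pi,\sigma)/\ell(\sigma)$.
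\end{theorem}

\begin{proof}
Start from the lower bounds. On machine $i$, raise the jobs of
$J_i^\pi\setminus J_i^\sigma$ fully. Then raise those of $J_i^\pi\cap J_i^\sigma$ by a
total equal to the last term of \eqref{eq:g2}. This proves (a).

Let $G$ be the maximum in (b). Part (a) gives $\rho(\pi)\ge G$, and the choice
$\sigma=\pi$ gives $G\ge1$. For any $s,i,\sigma$, the difference
$F_i(\pi,s)-F(\sigma,s)$ is at most $\uF_i(\pi)-\ell(\sigma)$ and at most
$\Delta_i(\pi,\sigma)$. Hence
\[
F_i(\pi,s)-F(\sigma,s)\le g_i(\pi,\sigma)-\ell(\sigma)\le(G-1)\ell(\sigma)
\le(G-1)F(\sigma,s).
\]
Thus $\rho(\pi)\le G$.
\end{proof}

In particular, a solver-aided algorithm can compute $\rho(\pi)$, together with a
machine and a rival that attain it.

\section{Lower Bounds on Two Machines}\label{sec:lower}

We reduce from the problem of deciding whether $\exists x\,\forall y\ \psi(x,y)$, where
$\psi$ is a Boolean formula and $x\in\{0,1\}^k$ with $1\le k\le|\psi|$. This problem is
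$\Sigma_2^p$-complete \cite{St}.

A schedule will either propose some $x$ or refute it by a suitable $y$. A refutation
of $x$ avoids all uncertain jobs in the proposal of $x$, which makes it a strong rival
for that proposal. It shares enough uncertain jobs with every other proposal to be a
weak rival for those.

\subsection{Encode a formula by setup times}

\begin{lemma}\label{lem:sim}
Let $\Gamma$ be a CNF formula with $|\Gamma|$ literal occurrences, and let $V>0$.
Suppose some variables are each \emph{charged} to machine 1 or 2 with a given interval.
In polynomial time one can build a two-machine instance with at most $3|\Gamma|+2$
jobs and setup times in $\{0,V\}$ such that the following hold.

(a) Each schedule with total setup time zero encodes a satisfying assignment of
$\Gamma$, and each satisfying assignment is encoded by such a schedule.

(b) A scenario is a choice of one value in each given interval. In a schedule with
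total setup time zero, the load of machine $i$ is the total value of the true variables
charged to $i$.
\end{lemma}

\begin{proof}
Add the clause $v\vee\neg v$ for every variable $v$. Create one job per literal
occurrence and two terminal jobs $e_1,e_2$. Order the clauses and the variables. For
each literal, arrange its occurrences in a chain. All setup times, including the
initial ones, are $V$, except for the following transitions, which cost zero.
\begin{itemize}
\item Machine 1 may start in the first clause, move within a clause, move from a clause
to the next one, and move from the last clause to $e_1$.
\item Machine 2 may start at the head of either chain of the first variable and advance
one step along a chain. From the end of a chain it may move to the head of either
chain of the next variable, or to $e_2$ after the last variable.
\end{itemize}
If no setup time is incurred, then $e_i$ is the last job on machine $i$. So machine 2
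processes exactly one complete chain for each variable. Declare these literals false.
Machine 1 processes all true occurrences and visits every clause, so the assignment
satisfies $\Gamma$. Conversely, given a satisfying assignment, list its true occurrences
in clause order on machine 1, list its false chains in variable order on machine 2, and
append the terminal jobs. This proves (a).

If $v$ is charged to machine 1, give its interval to the positive occurrence in the
added clause $v\vee\neg v$, on machine 1. If $v$ is charged to machine 2, give it to the
negative occurrence, on machine 2. Set all other processing times to zero. This
proves (b).
\end{proof}

\subsection{Create a gap with set designs}

\begin{definition}
A $(z,\omega)$-design is a family of sets $C_x\subseteq U$, $x\in\{0,1\}^k$, with
$|C_x|=z|U|$ for all $x$ and $|C_x\cap C_{x'}|\le\omega|C_x|$ for all $x\ne x'$.
\end{definition}

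We use two standard constructions, based on pairwise independent hashing \cite{CW} and
on graphs of polynomials \cite{NW}. Let $Q$ be a prime and let
$P_x(\xi)=\sum_{j=1}^kx_j\xi^{j-1}$ over $\mathbb F_Q$. Distinct polynomials of this
form agree at fewer than $k$ points.
\begin{itemize}
\item \emph{Dense design.} For $1\le q\le Q$, let $U=\mathbb F_Q^3$ and
\[
C_x=\{(\xi_1,\xi_2,\xi_3):\ \xi_2P_x(\xi_1)+\xi_3\in\{0,\dots,q-1\}\}.
\]
Then $|C_x|=qQ^2$. A value $\xi_1$ contributes $q^2$ points to $C_x\cap C_{x'}$ if
$P_x(\xi_1)\ne P_{x'}(\xi_1)$, and $qQ$ points otherwise. So we can take $z=q/Q$ and
$\omega=(q+k)/Q$.
\item \emph{Sparse design.} Let $U=\mathbb F_Q^2$ and let $C_x$ be the graph of $P_x$.
We can take $z=1/Q$ and $\omega=k/Q$.
\end{itemize}

\begin{lemma}\label{lem:gap}
Take either design with $z\le1/2$, and put $a=z/(1-z)\le1$. Let $\alpha>0$ and
$\theta\in[1,\beta]$ be rational. In time polynomial in $|\psi|$, $Q$ and the encoding
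lengths of $\alpha$ and $\theta$, one can build a two-machine instance with deviation
at most $\alpha$ and $n\le|U|(|\psi|\log Q)^{O(1)}$ jobs such that:

(a) if $\exists x\,\forall y\ \psi(x,y)$, then
$\rho^*\le\max\{\theta,\ \beta a/\theta,\ a(1+\alpha\omega)\}$;

(b) otherwise, $\rho^*\ge\beta a$.
\end{lemma}

\begin{proof}
Use Boolean variables $x$, $y$, $w_0,w_1,w_2$, and $v_\xi$ for $\xi\in U$. Require that
exactly one of $w_0,w_1,w_2$ is true and that the assignment has one of two forms.
\begin{itemize}
\item \emph{Proposal of $x$:} $w_0$ is true, and $v_\xi$ is true exactly for
$\xi\in C_x$.
\item \emph{Refutation of $x$:} $w_1$ or $w_2$ is true, $\psi(x,y)$ is false, and
$v_\xi$ is true exactly for $\xi\notin C_x$.
\end{itemize}
A circuit of size $|U|(|\psi|\log Q)^{O(1)}$ checks this requirement. One further
variable per gate turns the circuit into a CNF formula $\Gamma$ of proportional size.

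Let $c=1/((1-z)|U|)$. Charge each $v_\xi$ to machine 1 with interval $[c,\beta c]$.
Charge $w_0$ to machine 2 with the fixed value $\theta$. Charge $w_1$ and $w_2$ to
machine 2, each with interval $[1,\beta]$. Apply Lemma \ref{lem:sim} with $V=\beta$.
The loads of the schedules without setup time range as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & machine 1 & machine 2\\
\hline
proposal & $[a,\beta a]$ & $\theta$\\
refutation & $[1,\beta]$ & $[1,\beta]$\\
\hline
\end{tabular}
\end{center}
Every other schedule has makespan at least $\beta$. In particular, $L\ge1$.

(a) Choose $x$ with no refutation and let $\pi$ be a proposal of $x$. Fix a scenario
$s$ and a rival $\sigma$. If $\sigma$ is not a refutation, then
$F(\sigma,s)\ge\theta$, so $F(\pi,s)/F(\sigma,s)\le\max\{1,\beta a/\theta\}$.

Otherwise $\sigma$ refutes some $x'\ne x$. Let $e$ be the total amount by which the
values of the $v_\xi$ with $\xi\notin C_{x'}$ exceed their lower bounds. Then
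$F(\sigma,s)\ge1+e$, whereas $F_2(\pi,s)=\theta$ and
\[
F_1(\pi,s)\le a+\alpha c\,|C_x\cap C_{x'}|+e\le a(1+\alpha\omega)+e .
\]
Since $\theta\ge1$, the ratio is at most $\max\{\theta,a(1+\alpha\omega)\}$.

(b) Now every $x$ has a refutation, and $L=1$. Against a proposal of $x$, raise only
the $v_\xi$ with $\xi\in C_x$ to their upper bounds. The proposal has makespan at least
$\beta a$, while a refutation of $x$ has makespan $1$.

Against a refutation that uses $w_1$, raise only $w_1$. Its makespan is $\beta$, while
a refutation that uses $w_2$ has makespan $1$. The case of $w_2$ is symmetric. A
schedule with positive setup time has ratio at least $\beta$ at the lower bounds. As
$\beta\ge\beta a$, every schedule has ratio at least $\beta a$.
\end{proof}

Zero processing times are not essential. Adding $\delta/n$ to both ends of every
interval keeps the deviation at most $\alpha$. It changes every makespan, and hence
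every ratio, by a factor of at most $1+\delta$.

\subsection{The two lower bounds}

\begin{theorem}\label{thm:lower}
Fix a rational $\alpha>0$, and consider two-machine instances with deviation at most
$\alpha$.

(a) For every fixed $G\in(1,\beta]$ and every sufficiently small fixed $\eps>0$, it is
$\Sigma_2^p$-hard to distinguish $\rho^*\le\lambda(G)+\eps$ from $\rho^*\ge G-\eps$.

(b) Unless $\mathrm{P}^{\mathrm{NP}}=\Sigma_2^p$, no solver-aided algorithm has a
constant approximation factor below $\gamma$ for $\rho$, or below $1+\gamma$ for $r$.
\end{theorem}

\begin{proof}
(a) Put $z_0=G/(G+\beta)\le1/2$ and fix a small $\delta\in(0,z_0)$. Choose a prime $Q$
between $k/\delta$ and $4k/\delta$, and use the dense design with
$q=\lfloor z_0Q\rfloor\ge1$. Then $z\le z_0$, and both $z$ and $\omega$ are within
$\delta$ of $z_0$. Fix a rational $\theta\in[1,\beta]$ within $\delta$ of $\sqrt G$.

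At $z=\omega=z_0$ and $\theta=\sqrt G$, the quantities in Lemma \ref{lem:gap} are
\[
\beta a=G,\qquad \frac{\beta a}{\theta}=\sqrt G,\qquad
a(1+\alpha\omega)=\frac G\beta\cdot\frac{G+\beta+\alpha G}{G+\beta}=\varphi(G).
\]
By continuity, a constant $\delta$ that depends only on $\alpha,G,\eps$ gives the
stated gap. The reduction is polynomial because $Q=O(k)$.

(b) By \eqref{eq:cross} we may take $G=\gamma^2$, and then $\lambda(G)=\gamma$. As
$\eps\to0$, the gap in (a) tends to $\gamma$ for $\rho$ and to
$(\gamma^2-1)/(\gamma-1)=1+\gamma$ for $r$. For small enough $\eps$, an algorithm with a
smaller factor returns a schedule with $\rho(\pi)<G-\eps$ exactly in the first case of
(a). We can evaluate $\rho(\pi)$ with the oracle, which puts a $\Sigma_2^p$-complete
problem in $\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

\begin{theorem}\label{thm:lowern}
Fix $\eps\in(0,1/2)$ and allow arbitrary intervals. Unless
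$\mathrm{P}^{\mathrm{NP}}=\Sigma_2^p$, no solver-aided algorithm has approximation
factor $n^{1/2-\eps}$ for $\rho$ or for $r$, even on two machines.
\end{theorem}

\begin{proof}
Use the sparse design with $\beta=Q^2(Q-1)$ and $\theta=Q$. Then $a=1/(Q-1)$,
$\beta a=Q^2$ and $a(1+\alpha\omega)\le1+kQ$. So Lemma \ref{lem:gap} separates
$\rho^*\le2kQ$ from $\rho^*\ge Q^2$.

The instance has $n\le Q^2(|\psi|\log Q)^C$ jobs for an absolute constant $C$. Choose a
prime $Q=\Theta(|\psi|^{(C+2)/\eps})$. For all large enough $|\psi|$,
\[
n^{1/2-\eps}\le Q^{1-2\eps}(|\psi|\log Q)^{C/2}<\frac{Q}{2k}.
\]
The claim for $\rho$ follows as in Theorem \ref{thm:lower}(b). The claim for $r$ follows
because $r(\pi)\le Kr^*$ with $K\ge1$ implies $\rho(\pi)\le K\rho^*$.
\end{proof}

\section{Matching Solver-aided Algorithms}\label{sec:alg}

We give one algorithm for each branch of $\lambda$ in \eqref{eq:phi}. Both work on any
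number of machines.

\subsection{Mid-load threshold algorithm}

The \underline{M}id-load \underline{T}hreshold algorithm (MT) applies the midpoint
comparison of Kasperski and Zieli\'nski \cite{KZ06} to each machine separately. Let
$\mu_i(\pi)=\lF_i(\pi)+\uF_i(\pi)$. By \eqref{eq:Delta},
\begin{equation}\label{eq:mid}
\Delta_i(\pi,\sigma)-\Delta_i(\sigma,\pi)=\mu_i(\pi)-\mu_i(\sigma).
\end{equation}
For a guess $c\ge1$, call $\pi$ \emph{admissible} if $\ell(\pi)\le cL$. Call machine
$i$ \emph{bad} for $\pi$ if $g_i(\pi,\sigma)>c^2\ell(\sigma)$ for some $\sigma$.

\medskip\hrule\smallskip\noindent\emph{Mid-load Threshold Algorithm (MT) for a guess $c$}
\smallskip\hrule
\begin{description}
\item[\normalfont\emph{Step 1.}] Compute $L$.
\item[\normalfont\emph{Step 2.}] For each $i$, compute the least value $\hat\mu_i$ of
$\mu_i(\pi)$ over admissible schedules $\pi$ for which $i$ is bad. Set
$\hat\mu_i=\infty$ if there is no such schedule.
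\item[\normalfont\emph{Step 3.}] Return an admissible $\pi$ such that every machine $i$
satisfies $\mu_i(\pi)<\hat\mu_i$ or $\uF_i(\pi)\le c^2L$. If none exists, report
failure.
\end{description}
\hrule\medskip

Step 2 is an optimization over pairs $(\pi,\sigma)$, so the oracle can carry out every
step.

\begin{theorem}\label{thm:square}
A binary search over $c$ with MT gives a solver-aided algorithm that returns a schedule
with $\rho(\pi)\le(\rho^*)^2$.
\end{theorem}

\begin{proof}
A returned schedule has no bad machine, so its ratio is at most $c^2$ by Theorem
\ref{thm:worst}(b).

We next show that MT succeeds whenever $c\ge\rho^*$. The schedule $\pi^*$ is then
admissible. Suppose it violates Step 3 at machine $i$. Then $\uF_i(\pi^*)>c^2L$, and $i$
is bad for some admissible $\pi$ with $\mu_i(\pi)\le\mu_i(\pi^*)$. We have
\[
g_i(\pi^*,\pi)\le c\,\ell(\pi)\le c^2L<\uF_i(\pi^*),
\]
so the second term attains the minimum in \eqref{eq:g}. Together with \eqref{eq:mid},
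this gives
\[
\Delta_i(\pi,\pi^*)\le\Delta_i(\pi^*,\pi)\le(c-1)\ell(\pi)\le(c-1)cL .
\]
Hence $F_i(\pi,s)\le F(\pi^*,s)+(c-1)cL\le c^2F_*^s$ in every scenario. By Theorem
\ref{thm:worst}(a), machine $i$ is not bad for $\pi$, a contradiction.

Scale the data to integers and let $P$ be their sum. By Theorem \ref{thm:worst}(b),
every $\rho(\pi)$ is a ratio of integers in $[1,P]$. If $c=1$ succeeds, we are done.
Otherwise bisect $[1,P]$, keeping a failing left end and a successful right end, until
the length is below $1/(2P^4)$. The left end is less than $\rho^*$, so the schedule
from the right end has $\rho(\pi)-(\rho^*)^2<P^{-3}$. This difference has denominator
at most $P^3$, so it is not positive.
\end{proof}

\subsection{Iterative relaxation with rivals}

The iterative relaxation method of \cite{Xu,GWS} adds one scenario per iteration.
\underline{I}terative \underline{R}elaxation with \underline{R}ivals (IRR) adds one
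rival instead, and protects against that rival in all scenarios at once. We stop it
after a prescribed number $T$ of iterations.

\medskip\hrule\smallskip\noindent\emph{Iterative Relaxation with Rivals (IRR)}
\smallskip\hrule
\begin{description}
\item[\normalfont\emph{Step 1.}] Find $\sigma_0$ with $\ell(\sigma_0)=L$. Set
$u\leftarrow1$.
\item[\normalfont\emph{Step 2.}] Find a schedule $\pi_u$ that minimizes
$\max_{i}\max_{0\le t<u}g_i(\pi,\sigma_t)/\ell(\sigma_t)$.
\item[\normalfont\emph{Step 3.}] Find a machine $i_u$ and a rival $\sigma_u$ with
$g_{i_u}(\pi_u,\sigma_u)=\rho(\pi_u)\ell(\sigma_u)$.
\item[\normalfont\emph{Step 4.}] If $u<T$, set $u\leftarrow u+1$ and go to Step 2.
Otherwise return a schedule of least ratio among $\pi_1,\dots,\pi_T$.
\end{description}
\hrule\medskip

The analysis shows that a long run of poor schedules cannot be arranged more
efficiently than in the dense design. There, the pairs $A=C_x$ and
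$B=U\setminus C_{x'}$ with $x\ne x'$ nearly satisfy $|A\cap B|=(1-z)^2|A|+z^2|B|$.
The next lemma says that only boundedly many pairs can exceed this overlap by a fixed
margin. Its proof uses a potential of the kind familiar from online gradient descent
\cite{Zi}.

\begin{lemma}\label{lem:pairs}
Let $d$ be a nonnegative weight function on a finite set, and let $z\in[0,1]$,
$\eta\in(0,1]$ and $W>0$. Let $(A_1,B_1),\dots,(A_q,B_q)$ be pairs of subsets with
$A_t\cap B_t=\emptyset$ and $d(A_t)\le W$. Suppose that
\[
d(A_u\cap B_t)\ge(1-z)^2d(A_u)+z^2d(B_t)+2\eta W\qquad\text{for all }t<u .
\]
Then $q\le1+1/(2\eta^2)$.
\end{lemma}

\begin{proof}
Write $\int f=\sum_jd_jf(j)$ and $h(v)=\max\{v-z^2,0\}$. The identity
$(1-z)^2v-(v-z^2)(1-v)=(v-z)^2$ shows that
\begin{equation}\label{eq:point}
h(v)(1-v)\le(1-z)^2v\qquad\text{for }0\le v\le1 .
\end{equation}
Define $f_{q-1}=\one_{A_q}$ and $f_{t-1}=(1-\eta)f_t+\eta\one_{A_t}$ for
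$t=q-1,\dots,1$. Each $f_t$ is a convex combination of the $\one_{A_u}$ with $u>t$. For
$1\le t<q$, average the hypothesis with these coefficients. Then use
$\one_{B_t}\le1-\one_{A_t}$ and \eqref{eq:point}:
\begin{align*}
2\eta W&\le\int\big[(f_t-z^2)\one_{B_t}-(1-z)^2f_t\big]\\
&\le\int\big[h(f_t)(1-\one_{A_t})-h(f_t)(1-f_t)\big]
=\int h(f_t)(f_t-\one_{A_t}).
\end{align*}
Let $\Psi_t=\frac12\int h(f_t)^2$. The derivative of $h^2/2$ is $h$, which is
$1$-Lipschitz. Also $\int(f_t-\one_{A_t})^2\le\int f_t+d(A_t)\le2W$. Therefore
\[
\Psi_{t-1}\le\Psi_t-\eta\int h(f_t)(f_t-\one_{A_t})
+\frac{\eta^2}2\int(f_t-\one_{A_t})^2\le\Psi_t-\eta^2W .
\]
Since $\Psi_{q-1}\le W/2$ and $\Psi_0\ge0$, we obtain $(q-1)\eta^2\le1/2$.
\end{proof}

\begin{theorem}\label{thm:irr}
Let $G$ be the worst-case ratio of the schedule returned by IRR.

(a) If the deviation is at most $\alpha$, $0<\eps\le1$ and $T>225\,m\beta^8/\eps^4$,
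then $\varphi(G)\le\rho^*+\eps$.

(b) For arbitrary intervals, if $T\ge2mn$, then $G\le(\sqrt n+3)\rho^*$.
\end{theorem}

\begin{proof}
The schedule $\pi^*$ is a candidate in Step 2, so
\begin{equation}\label{eq:good}
g_i(\pi_u,\sigma_t)\le\rho^*\ell(\sigma_t)\qquad\text{for all $i$ and }0\le t<u .
\end{equation}
Taking $t=0$ and using \eqref{eq:g2} gives $\ell(\pi_u)\le\rho^*L$. For an iteration
$u$ with $i=i_u$, write
\[
\ell_u=\ell(\sigma_u),\quad a_u=\lF_i(\pi_u),\quad b_u=\lF_i(\sigma_u),\quad
B_u=J_i^{\sigma_u},\quad A_u=J_i^{\pi_u}\setminus B_u .
\]
Since $\rho(\pi_u)\ge G$, both terms in \eqref{eq:g} are at least $G\ell_u$:
\begin{equation}\label{eq:bad}
\uF_i(\pi_u)\ge G\ell_u,\qquad w_u:=\ell_u-b_u+a_u+d_i(A_u)\ge G\ell_u .
\end{equation}

(a) Scale so that $L=1$, and suppose that $\varphi(G)>\rho^*+\eps$. Then also
$G>\rho^*+\eps$. We have $\uF_i(\pi_u)\le\beta\rho^*\le\beta^2$, so \eqref{eq:bad} gives
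$1\le\ell_u\le\beta$. Thus $(\ell_u,b_u)\in[0,\beta]^2$.

Put $\delta=\eps/(4\beta)$ and divide this square into
$\lceil\beta/\delta\rceil^2\le25\beta^4/\eps^2$ cells of side at most $\delta$. Group the
iterations by their machine and their cell. Consider $t<u$ in one group, with machine
$i$, and write $d=d_i$. By \eqref{eq:bad} and $\rho^*\delta<\eps$,
\[
\uF_i(\pi_u)>\rho^*\ell_u+\eps>\rho^*\ell_t .
\]
So \eqref{eq:good} must hold through the second term of \eqref{eq:g}. As
$A_u\subseteq J_i^{\pi_u}$, we get
\[
\ell_t-b_t+a_u+d(A_u\setminus B_t)\le\rho^*\ell_t .
\]
Subtracting this from the definition of $w_u$ yields
\begin{equation}\label{eq:overlap}
d(A_u\cap B_t)\ge w_u-\rho^*\ell_u+(\rho^*-1)(\ell_u-\ell_t)+(b_u-b_t)
\ge w_u-\rho^*\ell_u-\beta\delta .
\end{equation}
The deviation bound gives $d(A_u)\le\alpha a_u$ and $d(B_t)\le\alpha b_t$. Since
$a_u+d(A_u)\le w_u$ and $b_t\le\ell_u+\delta$, it follows that
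\begin{equation}\label{eq:sizes}
d(A_u)\le\frac\alpha\beta w_u,\qquad d(B_t)\le\alpha\ell_u+\beta\delta .
\end{equation}
Take $z=G/(G+\beta)$, the same density as in Theorem \ref{thm:lower}. For this value,
\[
G\Big(1-\frac\alpha\beta(1-z)^2\Big)-\alpha z^2=G-\frac{\alpha G}{G+\beta}=\varphi(G).
\]
Combining \eqref{eq:overlap}, \eqref{eq:sizes} and $w_u\ge G\ell_u$, we obtain
\begin{align*}
d(A_u\cap B_t)-(1-z)^2d(A_u)-z^2d(B_t)
&\ge w_u\Big(1-\frac\alpha\beta(1-z)^2\Big)-\ell_u(\rho^*+\alpha z^2)-2\beta\delta\\
&\ge\ell_u(\varphi(G)-\rho^*)-\frac\eps2\ \ge\ \frac\eps2 .
\end{align*}
Lemma \ref{lem:pairs} applies with $W=\beta^2$ and $\eta=\eps/(4\beta^2)$. Each group
therefore has at most $1+8\beta^4/\eps^2\le9\beta^4/\eps^2$ iterations. There are at
most $25m\beta^4/\eps^2$ groups, which contradicts the choice of $T$.

(b) We use a weighted form of Johnson's second-moment argument \cite{Jo}. Put
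$K=\sqrt n+1$ and suppose that $G>(K+2)\rho^*$. Consider only the iterations that share
one machine $i$. From \eqref{eq:bad} and $a_t\le\rho^*L\le\rho^*\ell_t$ we get
$d_i(A_t)\ge K\rho^*\ell_t>0$. For $t<u$, equations \eqref{eq:g2} and \eqref{eq:good}
give
\begin{equation}\label{eq:sparse}
d_i(A_t\cap A_u)\le d_i(J_i^{\pi_u}\setminus B_t)\le\rho^*\ell_t\le d_i(A_t)/K .
\end{equation}
Let $v_t\in\mathbb R^n$ have entry $d_{ij}/d_i(A_t)$ for $j\in A_t$ and zero elsewhere.
Its entries sum to $1$. If an entry exceeds $1/K$, then by \eqref{eq:sparse} that job
lies in no later $A_u$. Hence at most $n$ iterations have such an entry.

Let $q$ be the number of remaining iterations. For these, $\|v_t\|_2^2\le1/K$, and for
$t<u$ we have $v_t\cdot v_u\le v_t\cdot\one_{A_u}/K\le1/K^2$. By the Cauchy--Schwarz
inequality,
\[
\frac{q^2}{n}\le\Big\|\sum_tv_t\Big\|_2^2\le\frac qK+\frac{q(q-1)}{K^2}.
\]
Thus $q(K^2/n-1)\le\sqrt n$. Since $K^2/n-1\ge2/\sqrt n$, we get $q\le n/2$. Summing
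over the machines gives $T\le3mn/2$, a contradiction.
\end{proof}

For fixed $\alpha$ and $\eps$, part (a) needs only $O(m)$ iterations, whatever the
number of jobs.

\subsection{Combine the two algorithms}

\begin{theorem}\label{thm:upper}
(a) Fix $\alpha>0$ and $\eps\in(0,1]$. On instances with deviation at most $\alpha$, a
solver-aided algorithm returns a schedule $\pi$ with
\[
\lambda(\rho(\pi))\le\rho^*+\eps,\qquad \rho(\pi)\le(\gamma+\eps)\rho^*,\qquad
r(\pi)\le(1+\gamma+\eps)r^* .
\]

(b) For arbitrary intervals, a solver-aided algorithm returns a schedule $\pi$ with
$\rho(\pi)\le(\sqrt n+3)\rho^*$ and $r(\pi)\le(\sqrt n+4)r^*$.
\end{theorem}

\begin{proof}
Return the better of the schedules from Theorems \ref{thm:square} and \ref{thm:irr},
and let $G$ be its ratio. Then $\sqrt G\le\rho^*$.

(a) Use Theorem \ref{thm:irr}(a) with accuracy $\eps'=\eps(\gamma-1)/\gamma$. Since
$\varphi$ is increasing, $\varphi(G)\le\rho^*+\eps'$. This proves the first inequality.

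If $G\le\gamma^2$, then $G\le\gamma\rho^*$ and
$G-1=(\sqrt G+1)(\sqrt G-1)\le(1+\gamma)r^*$.

If $G>\gamma^2$, then $\gamma-1<r^*$. By \eqref{eq:phi} and \eqref{eq:gamma},
\[
G=\Big(1+\frac\alpha{G+1}\Big)\varphi(G)\le\gamma\,\varphi(G)
\le\gamma\rho^*+(\gamma-1)\eps .
\]
Hence $G\le(\gamma+\eps)\rho^*$ and
$G-1\le\gamma r^*+(\gamma-1)(1+\eps)\le(1+\gamma+\eps)r^*$.

(b) Put $K=\sqrt n+3$. Theorem \ref{thm:irr}(b) gives $G\le K\rho^*$. If $\rho^*\le K$,
then $G-1\le(\rho^*+1)r^*\le(K+1)r^*$. Otherwise $G-1\le Kr^*+K-1\le(K+1)r^*$.
\end{proof}

The first inequality in (a) matches Theorem \ref{thm:lower}(a) for every
$G\in(1,\beta]$. For fixed small $\eps>0$, a solver-aided algorithm finds a schedule of
ratio at most $G$ whenever $\rho^*\le\lambda(G)-\eps$. Finding one of ratio below
$G-\eps$ whenever $\rho^*\le\lambda(G)+\eps$ would collapse the polynomial hierarchy.

\section{Scheduling without Setup Times}\label{sec:nosetup}

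The thresholds above grow without bound in $\alpha$ and $n$. We now show that this
cannot happen when all setup times are zero.

We use the rounding theorem of Shmoys and Tardos \cite{ST} in the following form.
Suppose a fractional assignment has all loads at most $t_1$ and uses only
machine--job pairs with processing time at most $t_2$. Given nonnegative assignment
costs, it can be rounded in polynomial time to an integral assignment within its
support, with all loads at most $t_1+t_2$ and no greater cost.

\begin{theorem}\label{thm:nosetup}
If all setup times are zero, then for arbitrary intervals a schedule with
$\rho(\pi)\le10\rho^*+3\le13\rho^*$ can be found in polynomial time without an oracle.
\end{theorem}

\begin{proof}
Compute a schedule $\tau$ with $\ell(\tau)\le2L$ by \cite{LST}, and let $\tau(j)$ be
the machine of job $j$. Put $\tilde p_{ij}=0$ if $i=\tau(j)$, and
$\tilde p_{ij}=\up_{ij}$ otherwise. Let $Y(t)$ be the set of fractional assignments $y$
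that have $\sum_j\lp_{ij}y_{ij}\le t$ for all $i$ and use only pairs with
$\lp_{ij}\le t$. We seek the least $c\ge1$ for which a fractional assignment $x$
satisfies
\begin{align}
&\textstyle\sum_j\tilde p_{ij}x_{ij}\le c\,\ell(\tau)\ \text{ for all }i,\qquad
x_{ij}=0\ \text{ if }\tilde p_{ij}>c\,\ell(\tau),\label{eq:lp1}\\
&\textstyle\sum_jd_{ij}x_{ij}(1-y_{ij})\le2ct\ \text{ for all $i$, all $t\ge0$ and all }
y\in Y(t).\label{eq:lp2}
\end{align}

\emph{Feasibility.} Let $x$ be the indicator of $\pi^*$ and let $c=\rho^*$. By
\eqref{eq:g2}, the load in \eqref{eq:lp1} is at most
$g_i(\pi^*,\tau)\le c\,\ell(\tau)$. This gives both conditions in \eqref{eq:lp1}. For
\eqref{eq:lp2}, round $y$ with costs $d_{ij}x_{ij}$ on machine $i$ and zero costs
elsewhere. The result is a schedule $\sigma$ with $\ell(\sigma)\le2t$ and
\[
\textstyle\sum_jd_{ij}x_{ij}(1-y_{ij})\le d_i(J_i^{\pi^*}\setminus J_i^\sigma)
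\le g_i(\pi^*,\sigma)\le2\rho^*t .
\]
So the least $c$ is at most $\rho^*$.

\emph{Computation.} Try each of the at most $mn$ possibilities for the largest value
$\tilde p$ in the support of $x$. For each, forbid the pairs with larger values and
require $c\,\ell(\tau)\ge\tilde p$. What remains is a linear program in $(x,c)$. To
separate \eqref{eq:lp2}, try each machine $i$ and each possibility $t_0$ for the largest
lower bound in the support of $y$. Maximizing the violation subject to $t\ge t_0$ is
then an explicit linear program in $(y,t)$, with a vertex optimum of polynomial size.
The ellipsoid method \cite{GLS} therefore finds $(x,c)$ in polynomial time.

\emph{Rounding.} Job $j$ stays on $\tau(j)$ if $x_{\tau(j)j}\ge1/2$. For every other
job, delete $x_{\tau(j)j}$ and rescale its remaining entries, by a factor of at most
$2$, so that they sum to one. Round this assignment of the moved jobs using the times
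$\up_{ij}$. By \eqref{eq:lp1}, the moved jobs on any machine have total upper time at
most $3c\,\ell(\tau)\le6cL$. Call the resulting schedule $\pi$.

Fix a machine $i$ and a rival $\sigma$, and bound the terms of \eqref{eq:g2}. The moved
jobs contribute at most $6cL$ to the first two terms together. The staying jobs
contribute at most $\ell(\tau)\le2L$ to the first term. They contribute at most
$4c\,\ell(\sigma)$ to the second, by \eqref{eq:lp2} with $t=\ell(\sigma)$ and $y$ the
indicator of $\sigma$. The last term is at most $\ell(\sigma)$. Hence
$g_i(\pi,\sigma)\le(10c+3)\ell(\sigma)$, and Theorem \ref{thm:worst}(b) completes the
proof.
\end{proof}

With a solver, take the better of this schedule and the one from Theorem
\ref{thm:square}. The proof of Theorem \ref{thm:upper}(b) with $K=13$ then gives
$r(\pi)\le14r^*$.

\section{Conclusion}\label{sec:concl}

We have determined how well the relative regret version of the model in \cite{GWS} can
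be approximated with polynomially many calls to an exact solver, assuming that the
polynomial hierarchy does not collapse. For a fixed deviation bound $\alpha$, the
threshold is $1+\gamma$ with $(\gamma-1)(\gamma^2+1)=\alpha$. For arbitrary intervals,
the optimal exponent of $n$ is $1/2$. Two machines suffice for both lower bounds, and
the factor becomes an absolute constant when the setup times are removed.

The results are theoretical, and the iteration bound in Theorem \ref{thm:irr}(a) has
not been optimized. Our hard instances use setup times that violate the triangle
inequality. The exact thresholds for setup times that obey it, and the best constants
without setup times, remain open.

\begin{thebibliography}{99}
\bibitem{GWS} C. Gao, W. Wang and L. Shi. Robust optimization on unrelated parallel
machine scheduling with setup times. arXiv:2010.11839, 2020.
\bibitem{KY} P. Kouvelis and G. Yu. \emph{Robust Discrete Optimization and Its
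Applications}. Kluwer, 1997.
\bibitem{Av} I. Averbakh. Computing and minimizing the relative regret in combinatorial
optimization with interval data. \emph{Discrete Optimization}, 2:273--287, 2005.
\bibitem{KZ06} A. Kasperski and P. Zieli\'nski. An approximation algorithm for interval
data minmax regret combinatorial optimization problems. \emph{Information Processing
Letters}, 97:177--180, 2006.
\bibitem{KZ26} A. Kasperski and P. Zieli\'nski. Inapproximability of minmax regret
optimization problems with interval costs. arXiv:2612.24935, 2026.
\bibitem{DW} V. G. Deineko and G. J. Woeginger. Pinpointing the complexity of the
interval min-max regret knapsack problem. \emph{Discrete Optimization}, 7:191--196,
2010.
\bibitem{GW} C. Gr\"une and L. Wulf. Completeness in the polynomial hierarchy for many
natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.
\bibitem{GOW} C. Gr\"une, J. B. Orlin and L. Wulf. Linear objective problems: a
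complexity framework for bilevel optimization. arXiv:2611.11375, 2026.
\bibitem{Um} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In
\emph{Proc.\ FOCS}, 1999.
\bibitem{Xu} X. Xu, W. Cui, J. Lin and Y. Qian. Robust makespan minimisation in
identical parallel machine scheduling problem with interval data. \emph{International
Journal of Production Research}, 51:3532--3548, 2013.
\bibitem{LJ} M. {\L}awrynowicz and J. J\'ozefczyk. Robust unrelated parallel machine
scheduling problem with interval release dates. arXiv:2107.09745, 2021.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for
scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271,
1990.
\bibitem{ST} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the
generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.
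\bibitem{GMP} A. Ganesh, B. M. Maggs and D. Panigrahi. Robust algorithms for TSP and
Steiner tree. \emph{ACM Transactions on Algorithms}, 19(2), 2023.
\bibitem{St} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical
Computer Science}, 3:1--22, 1976.
\bibitem{CW} J. L. Carter and M. N. Wegman. Universal classes of hash functions.
\emph{Journal of Computer and System Sciences}, 18:143--154, 1979.
\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{Journal of
Computer and System Sciences}, 49:149--167, 1994.
\bibitem{Zi} M. Zinkevich. Online convex programming and generalized infinitesimal
gradient ascent. In \emph{Proc.\ ICML}, 2003.
\bibitem{Jo} S. M. Johnson. A new upper bound for error-correcting codes. \emph{IRE
Transactions on Information Theory}, 8:203--207, 1962.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms
and Combinatorial Optimization}. Springer, 1988.
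\end{thebibliography}

\end{document}
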